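\documentclass[letterpaper, onecolumn, 12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\osc}{osc}

\title{Robust Push-Sum With Limited Simultaneous Transmissions:
Logarithmic or Linear Intercommunication Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether simultaneous transmissions affect how fast the intercommunication intervals of robust asynchronous push-sum may grow. For every strongly connected graph and every restriction on which links can succeed together, we show that the critical length of the $k$th interval has order either $\ln k$ or $k$. A condition on the cuts of the graph decides which, and no intermediate order occurs.
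\end{abstract}

\section{Introduction}

A network of agents, each holding a number, wishes to compute the average of these numbers by sending messages along the links of a directed graph. Push-sum \cite{kempe} does so by circulating two kinds of mass and reporting their ratio. Lost messages bias its limit \cite{GH}. The running sums of \cite{HVD} remove the bias by keeping undelivered mass on a link until a later message gets through. In \cite{BCS}, this scheme is run with one node awake at a time and bounded intercommunication intervals. Olshevsky, Paschalidis and Spiridonoff \cite{OPS} relax both assumptions: any set of nodes may wake up together, and the $k$th interval may be as long as a small multiple of $\ln k$.

For intervals bounded by $B$, convergence rates for variants of the algorithm on $n$ nodes are given in \cite{Su,SOP}, with time bounds exponential in $nB$. Almost sure rates under random communication are studied in \cite{GG,GS,GK}. For ordinary consensus, slow logarithmic growth is harmless \cite{lorenz}, while faster growth can prevent convergence \cite{BT,moreau}. There, in the absence of delays, no growth condition is needed if communication always takes place in both directions at once \cite{moreau,BHOT}.

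The two relaxations in \cite{OPS} appear unrelated, and we ask whether they are: \emph{does letting nodes transmit together reduce the growth that the algorithm can tolerate?} We know of no earlier study of this question, nor of a worst-case guarantee for this algorithm beyond logarithmic growth.

Our main contribution is an answer for every graph and every restriction on which links can succeed in the same iteration. Call a cut \emph{swappable} if, in the directed graph formed by the links that cross it, the links of each strongly connected component can succeed together. If a swappable cut exists, the logarithmic order in \cite{OPS} is optimal. If none exists, the mass-weighted error decays geometrically in the number of intervals, \emph{however long they are}, and the critical growth for the agents' estimates is linear in $k$. The algorithm itself is unchanged.

For example, with one node awake at a time, every bidirectional graph tolerates linear growth, and for bounded intervals the convergence time is polynomial in both $n$ and $B$. On a complete graph, forbidding only the event that all $n$ nodes wake up together raises the critical growth from logarithmic to linear. Thus simultaneous two-way communication, which protects ordinary consensus, is what harms robust push-sum on bidirectional graphs.

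Section \ref{sec:form} describes the model. Section \ref{sec:cons} turns the algorithm into an ordinary consensus iteration and proves the contraction result on which the paper rests. Section \ref{sec:div} constructs schedules that prevent convergence. The main theorem is in Section \ref{sec:main}, explicit bounds for bidirectional graphs are in Section \ref{sec:bi}, and Section \ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:form}

\subsection{Notations and Definitions}

Throughout, $\mathcal G=(\mathcal N,\mathcal E)$ is a strongly connected directed graph without self-loops, with $n\ge2$ nodes and $m$ links. The link $(i,j)$ has \emph{tail} $i$ and \emph{head} $j$. Node $i$ has out-degree $d_i$ and set of in-neighbors $N_i^-$. The graph is \emph{bidirectional} if the reverse of every link is a link.

The \emph{augmented graph} $\mathcal H$ has vertex set $\mathcal N\cup\mathcal E$ and arcs $i\to(i,j)\to j$ for all $(i,j)\in\mathcal E$. It is strongly connected. We reserve the words \emph{vertex} and \emph{arc} for $\mathcal H$, and also call the vertex $(i,j)$ the \emph{buffer} of that link. For a vector $\xi$, let $\osc\xi=\max_a\xi_a-\min_a\xi_a$.

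A \emph{cut} is a partition of $\mathcal N$ into nonempty sets $S$ and $S^c$. Its \emph{crossing graph} $\mathcal G_S$ has node set $\mathcal N$ and contains the links between $S$ and $S^c$, in both directions.

\subsection{Problem Formulation}

In the algorithm of \cite{OPS}, node $i$ starts with masses $x_i^0$ and $y_i^0=1$. It broadcasts running sums $\sigma_i^x,\sigma_i^y$ of the mass it has sent per link. The difference between such a sum and the last copy received by $j$ is regarded as mass in the buffer $(i,j)$. As shown in \cite[Section V]{OPS}, an iteration then consists of two half-steps, applied to both kinds of mass, with the buffers initially empty.
\begin{itemize}
\item \emph{Splitting.} Each awake node $i$ divides its mass into $d_i+1$ equal parts, keeps one, and adds one to each outgoing buffer.
\item \emph{Delivery.} The buffer of each successful link is emptied into its head. A link can succeed only if its tail is awake.
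\end{itemize}
The estimate of node $i$ after $t$ iterations is $z_i^t=x_i^t/y_i^t$. We say that the algorithm \emph{converges} if $z_i^t\to\bar x=\frac1n\sum_jx_j^0$ for all $i$. For a vertex $a$, let $\psi_a^t$ be its $x$-mass minus $\bar x$ times its $y$-mass. The vector $\psi^t$ sums to zero and follows the same two half-steps. Its norm $V^t=\|\psi^t\|_1$, the \emph{mass-weighted error}, is nonincreasing.

A \emph{schedule} specifies the awake nodes and the successful links of every iteration. As in \cite{OPS}, it is divided into consecutive \emph{blocks} of lengths $b_1,b_2,\ldots$, in each of which every link succeeds at least once. These are the intercommunication intervals. We put $\mu_k=b_1+\cdots+b_k$, and $\mu_k=0$ for $k\le0$.

To restrict simultaneous transmissions, we fix a family $\mathcal F$ of \emph{admissible} sets of links. It contains all singletons and, since any message may be lost, is closed under taking subsets. A schedule is admissible if the successful links of each iteration form an admissible set. The fully asynchronous model admits all sets. Half-duplex radios, interference, and a cap on the number of transmitting nodes give other examples.

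\begin{definition}
A cut is \emph{swappable} if the links of each strongly connected component of $\mathcal G_S$ form an admissible set.
\end{definition}

Our goal is to determine, given $\mathcal G$ and $\mathcal F$, how fast $b_k$ may grow if the algorithm is to converge under every admissible schedule.

Both half-steps are column stochastic, so a unit of mass evolves like the distribution of a random \emph{token} on $\mathcal H$. Every transition that a token can make in one iteration has probability at least $1/n$. If pauses are ignored, the token follows a simple random walk on $\mathcal H$.

\section{Ordinary Consensus on the Augmented Graph}\label{sec:cons}

We first replace masses by potentials, using the classical correspondence between pushing residuals and relaxing a linear system. By strong connectivity, there is a vector $\pi$ with $\min_i\pi_i=1$ and $d_i\pi_i=\sum_{j\in N_i^-}\pi_j$ for all $i$. For $\xi\in\mathbb R^{\mathcal N\cup\mathcal E}$, define
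\[
(\mathbf D\xi)_i=\sum_{j\in N_i^-}\pi_j(\xi_{(j,i)}-\xi_i),\qquad
(\mathbf D\xi)_{(i,j)}=\pi_i(\xi_i-\xi_{(i,j)}).
\]
The entries of $\mathbf D\xi$ sum to zero. If $\mathbf D\xi=0$, every in-neighbor of a maximizing vertex is also maximizing, so $\xi$ is constant. Hence $\mathbf D$ maps onto the zero-sum vectors, and $\|\mathbf D\xi\|_1$ and $\osc\xi$ agree up to factors depending only on $\mathcal G$.

Consider the consensus iteration with half-steps
\begin{align}
\xi_i&\leftarrow\frac{\xi_i}{d_i+1}+\sum_{j\in N_i^-}\frac{\pi_j}{(d_i+1)\pi_i}\,\xi_{(j,i)}
&&\text{for awake } i,\label{eq:node}\\
\xi_{(i,j)}&\leftarrow\xi_i&&\text{for successful }(i,j).\label{eq:link}
\end{align}
Update \eqref{eq:node} adds $(\mathbf D\xi)_i/((d_i+1)\pi_i)$ to $\xi_i$, so its effect on $\mathbf D\xi$ is exactly splitting. The effect of \eqref{eq:link} is exactly delivery. Choosing $\xi^0$ with $\mathbf D\xi^0=\psi^0$ therefore gives
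\begin{equation}\label{eq:pot}
\psi^t=\mathbf D\xi^t\quad\text{for all }t.
\end{equation}
In terms of the running sums, $\pi_i(\xi_i^t-\xi_i^0)=\sigma_i^{x,t}-\bar x\sigma_i^{y,t}$.

Each update is a convex combination, so $\max\xi$ never increases and $\min\xi$ never decreases. There is $\alpha\in(0,1)$, depending only on $\mathcal G$, such that an updated vertex gives weight at least $\alpha$ to each of its in-neighbors in $\mathcal H$. Every vertex is updated in every block.

\begin{proposition}\label{pro:contract}
Suppose no cut is swappable. Then there is an integer $R\ge2$ such that any $R$ consecutive blocks of an admissible schedule, whatever their lengths, multiply $\osc\xi$ by at most $1-1/R$.
\end{proposition}

We argue by contradiction. From runs that barely contract we extract a limit in which every coordinate oscillates between the two extremes, and we read a swappable cut from that limit. The following three lemmas prepare this argument.

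Suppose the conclusion fails. For every $R\ge2$ there is then, after rescaling, an admissible run of $R$ blocks with values in $[0,1]$ along which
\begin{equation}\label{eq:ext}
\max\xi>1-1/R,\qquad \min\xi<1/R.
\end{equation}
We may assume that each block ends as soon as all links have succeeded in it: divide the run greedily and keep the first $R$ blocks. Join the states after successive half-steps by straight \emph{segments}, discard segments of length zero, and parametrize by arc length in the maximum norm. This gives a $1$-Lipschitz path $\xi^{(R)}(u)$ whose segments have length at most $1$.

The bounds \eqref{eq:ext} hold at the endpoints of segments, and they hold inside segments with $1/(\alpha R)$ in place of $1/R$. Indeed, take a vertex whose value exceeds $1-1/R$ at the end of a segment. Either it is constant on the segment, or it is updated there, in which case its in-neighbors are constant on the segment and exceed $1-1/(\alpha R)$. The minimum is treated in the same way.

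\begin{lemma}\label{lem:limit}
A subsequence of the paths $\xi^{(R)}$ converges locally uniformly to a $1$-Lipschitz path $\xi(u)$, $u\ge0$. It satisfies $\max_a\xi_a(u)=1$ and $\min_a\xi_a(u)=0$ for all $u$, and every coordinate takes both values $0$ and $1$ at arbitrarily large $u$.
\end{lemma}

\begin{proof}
Let $L=n+m$, and suppose $\xi_a^{(R)}\le1-\delta$ throughout $L$ consecutive blocks. By induction on $r$, a vertex at distance $r$ from $a$ has value at most $1-\alpha^r\delta$ from the end of the $r$th of these blocks to the end of the last. By \eqref{eq:ext}, $\delta<\alpha^{-L}/R$. Thus, in any $L$ consecutive blocks, every coordinate comes within $\alpha^{-L}/R$ of $1$, and likewise of $0$. In particular, the lengths of the paths tend to infinity, and the Arzel\`a--Ascoli theorem gives a limit on $[0,\infty)$. Its maximum is $1$ and its minimum is $0$ by the remark preceding the lemma.

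Next we bound the arc length of a block. Some link $g$ does not succeed before the last iteration of the block, so until then a token that reaches $g$ stays there. Over this period, a token's expected number of moves is therefore at most the largest expected hitting time $h^*$ of simple random walk on $\mathcal H$. Since $\pi_i\ge1$, the change of a coordinate in a half-step is at most the $\psi$-mass leaving that vertex, both in absolute value. These masses are dominated by those obtained by starting the block from $|\psi|$. Hence the block has arc length at most $h^*\|\psi\|_1+2$, where $\psi=\mathbf D\xi^{(R)}$ is taken at its start. This is at most a constant $\Lambda$ depending only on $\mathcal G$.

Every parameter interval of length $(L+2)\Lambda$ thus contains $L$ whole blocks. In the limit, every coordinate takes both values $0$ and $1$ on each such closed interval.
\end{proof}

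For large $u$, define the \emph{color} $\chi_a(u)$ as the value in $\{0,1\}$ that $\xi_a$ took most recently in $[0,u]$. This is a right-continuous step function. We say that $a$ \emph{switches} at its jumps. Every vertex switches infinitely often, and its switches are at least $1$ apart.

\begin{lemma}\label{lem:rules}
Let $\chi\in\{0,1\}$.
\begin{enumerate}
\item[(i)] If $a\to b$ is an arc and $b$ switches to $\chi$ at $u$, then $\xi_a(u)=\chi$.
\item[(ii)] Let $e=(l,i)$ and $f=(i,j)$ be links. If $f$ switches to $\chi$ at $u$ and $\chi_e(u)\ne\chi$, then $e$ also switches at $u$, and the set of all links that switch at $u$ is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, let $\chi=1$. We have $\xi_b(u)=1$ and $\xi_b(v)<1$ for $v$ just below $u$. So, along a subsequence, there are points $v_R\to u$ lying in segments $[p_R,p_R']$ on which $\xi_b^{(R)}$ increases. We may assume $p_R\to p$ and $p_R'\to p'$. Then $p\le u\le p'$, the path $\xi$ is affine on $[p,p']$, and
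\[
\xi_b^{(R)}(p_R')\ge\xi_b^{(R)}(v_R)\to1.
\]
A half-step changes only nodes or only links, so $\xi_a^{(R)}$ is constant on the segment. Therefore
\[
\alpha\bigl(1-\xi_a^{(R)}(v_R)\bigr)\le1-\xi_b^{(R)}(p_R')\to0,
\]
which proves (i).

For (ii), take $b=f$. The segment is a delivery half-step in which $f$ succeeds, so $i$ is awake in that iteration. The new value of $f$ is therefore the value just computed by \eqref{eq:node}, which gives weight at least $\alpha$ to $\xi_e^{(R)}(p_R)$. It follows that $\xi_e(p)=1$.

Since $\chi_e(u)=0$, the function $\xi_e$ vanishes somewhere in $(p,u]$. In particular, $p<u$. Being affine and nonnegative on $[p,u]$, it can vanish only at $u$, so $e$ switches at $u$. Finally, any link that switches at $u$ is nonconstant on $[p,p']$, and hence changes during the segment $[p_R,p_R']$ for all large $R$. All such links therefore succeed in one iteration of an admissible schedule.
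\end{proof}

The next argument is in the spirit of token counting around the cycles of a marked graph \cite{marked}.

\begin{lemma}\label{lem:alt}
Let $a\to b$ be an arc. After finitely many are discarded, the switches $v_1,v_2,\ldots$ of $a$ and $u_1,u_2,\ldots$ of $b$ satisfy
\[
v_1\le u_1<v_2\le u_2<\cdots,
\]
and the switches at $v_l$ and $u_l$ are to the same color.
\end{lemma}

\begin{proof}
If $u'<u''$ are consecutive switches of $b$, then by Lemma \ref{lem:rules}(i), $a$ has the color of $b$ at both times. So $a$ switches an odd number of times in $(u',u'']$. Let $r_{ab}(u)$ count such intervals, completed by $u$, in which this number is at least $3$. With $\nu_a(u)$ denoting the number of switches of $a$ up to $u$, we have
\[
\nu_a(u)\ge\nu_b(u)-1+2r_{ab}(u).
\]
Summing around a directed cycle of $\mathcal H$ through the given arc yields $2r_{ab}(u)\le n+m$. Hence the odd number is eventually always $1$.
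\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:contract}]
First, there are arbitrarily large $u^*$ at which the nodes do not all have the same color. To see this, take a large $u$ at which some node switches to $1$. If all nodes did so, Lemma \ref{lem:rules}(i) would give $\xi_a(u)=1$ for every vertex, contrary to Lemma \ref{lem:limit}. So some node does not switch to $1$ at $u$. If its color at $u$ is $0$, take $u^*=u$. Otherwise, take $u^*$ just below $u$.

Fix such a $u^*$, so large that Lemma \ref{lem:alt} applies to all switches considered below, and let
\[
S=\{i\in\mathcal N:\chi_i(u^*)=1\}.
\]
We show that this cut is swappable. Let $r_i\le u^*<r_i'$ be consecutive switches of node $i$. By Lemma \ref{lem:alt},
\begin{itemize}
\item each link with tail $i$ switches exactly once in $[r_i,r_i')$, to the color $\chi_i(u^*)$;
\item each link with head $i$ switches exactly once in $(r_i,r_i']$, to the color $1-\chi_i(u^*)$.
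\end{itemize}
For a crossing link $f=(i,j)$, its switches in $[r_i,r_i')$ and in $(r_j,r_j']$ are thus to the same color. These intervals overlap, so their union is an interval, and it contains no other switch of $f$. Since consecutive switches are to opposite colors, the two switches coincide. Denote their time by $\tau_f$.

Now let $e=(l,i)$ and $f=(i,j)$ both be crossing links, and suppose $\tau_f\ge\tau_e$. Then $r_i<\tau_e\le\tau_f<r_i'$. So $e$ has color $1-\chi_i(u^*)$ at the moment when $f$ switches to $\chi_i(u^*)$. By Lemma \ref{lem:rules}(ii), $e$ switches at $\tau_f$, whence $\tau_e=\tau_f$, and the links switching at this time form an admissible set.

Consequently $\tau$ never increases along a walk in $\mathcal G_S$. On a closed walk it is constant, and the links of the walk form an admissible set. Every strongly connected component that has links has a closed walk through all of them. The cut is therefore swappable, a contradiction.
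\end{proof}

\section{Divergent Schedules}\label{sec:div}

We give two constructions. The first exchanges the masses of the two sides of a cut without letting them mix. It adapts the idea of the two-agent examples for delayed consensus in \cite[Chapter 7]{BT} and \cite{BHOT}. The second carries a vanishing amount of mass around the graph while keeping it away from the rest. In every iteration of both, either one node is awake or the awake nodes are the tails of the successful links.

\begin{proposition}\label{pro:swap}
If some cut is swappable, there are $\mathbf x^0\in\{0,1\}^n$ and an admissible schedule with $b_k=O(\ln(k+1))$ such that $\max_iz_i^t\ge\bar x+1/4$ infinitely often and $V^t\ge1/5$ for all $t$.
\end{proposition}

\begin{proposition}\label{pro:evade}
For every $\mathcal G$ and $\mathcal F$, there are $\mathbf x^0\in\{0,1\}^n$ and an admissible schedule with $b_k=O(k)$ such that $\max_iz_i^t\ge\bar x+1/4$ infinitely often.
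\end{proposition}

Both proofs use one lemma. Given a nonempty set of \emph{blocked} links, a \emph{sweep} consists of $m$ iterations, one for each link. In the iteration of $(i,j)$, only $i$ is awake, $(i,j)$ succeeds unless it is blocked, and no other link succeeds. Let
\[
\delta(M)=\bigl(1-n^{-m(n+1)}\bigr)^{\lfloor M/(n+1)\rfloor},
\]
which decays exponentially in $M$.

\begin{lemma}\label{lem:drain}
After $M$ sweeps, any token is in a blocked buffer with probability at least $1-\delta(M)$. If the blocked links are those entering a node $v$, this remains true when the iterations that wake $v$ are omitted, provided the token starts outside $v$ and its outgoing buffers.
\end{lemma}

\begin{proof}
A token in an unblocked buffer reaches a node within one sweep. It can then follow a shortest path to the set of tails of blocked links, using one link per sweep, and enter a blocked buffer in one further sweep. This takes at most $n+1$ sweeps and has probability at least $n^{-m(n+1)}$. The token never leaves a blocked buffer, so the bound follows by repetition. In the second case, the token never visits $v$ or its outgoing buffers, so the omitted iterations do not affect it.
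\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:swap}]
Take a swappable cut with $|S|\le n/2$, and let $\mathbf x^0$ be the indicator of $S$, so that $\bar x\le1/2$. Order the strongly connected components of $\mathcal G_S$ so that links between different components point from later components to earlier ones.

Block $k$ begins with $M_k\ge1$ sweeps in which the crossing links are blocked. In its second stage, we treat the components in order. For each, the crossing links that leave it succeed one per iteration, and then its internal crossing links, if any, succeed in a single iteration. Only the tails of successful links wake up in this stage. The block is admissible, every link succeeds in it, and $b_k\le m(M_k+1)$.

In the second stage, no node wakes up in an iteration later than one in which it receives mass. So a token that begins this stage in a crossing buffer ends it at the head of that link. By Lemma \ref{lem:drain}, a token that begins the block at a node ends it at a node on the other side of the cut, except with probability at most $\delta(M_k)$.

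Choose $M_k=O(\ln(k+1))$ so that, for every $k$,
\begin{equation}\label{eq:swap}
\sum_{l=1}^k\delta(M_l)\le\frac1{8n}.
\end{equation}
The $x$-mass starts in $S$ and the $(y-x)$-mass starts in $S^c$. At time $\mu_k$ with $k$ even, we therefore have $\sum_{i\in S}x_i\ge15/16$ and $\sum_{i\in S}(y_i-x_i)\le1/8$. Hence $\sum_{i\in S}x_i\ge\frac34\sum_{i\in S}y_i$, so some estimate is at least $3/4$. Also $V^{\mu_k}\ge\frac14\sum_{i\in S}y_i\ge1/5$, and $V^t$ is nonincreasing.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:evade}]
Let $v_1,v_2,\ldots$ be an infinite directed walk in $\mathcal G$, and let $\mathbf x^0$ be the indicator of $v_1$. Then $\bar x\le1/2$. Phase $k$ has three parts.
\begin{enumerate}
\item Node $v_k$ wakes up once for each outgoing link, and that link alone succeeds.
\item There are $M_k\ge1$ sweeps with the links entering $v_k$ blocked and the iterations that wake $v_k$ omitted.
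\item Node $v_k$ wakes up, and $(v_k,v_{k+1})$ alone succeeds.
\end{enumerate}
Every link not entering $v_k$ succeeds in phase $k$. Since $v_k\ne v_{k+1}$, two consecutive phases form a block. A phase has at most $m(M_k+1)$ iterations.

Let $Y_k$ and $Z_k$ be the $y$-mass and the estimate of $v_k$ at the start of phase $k$, so $Y_1=Z_1=1$. Node $v_k$ receives nothing during the phase, and part 1 removes the old contents of its outgoing buffers. The mass delivered in part 3 thus has ratio $Z_k$. Its $y$-component is at least $n^{-n}Y_k$, because $v_k$ splits at most $n$ times. By induction, this component is at least $n^{-nk}$.

By Lemma \ref{lem:drain}, the $y$-mass at $v_{k+1}$ just before part 3 is at most $n\delta(M_k)$. Its $x$-mass is nonnegative and $Z_k\le1$, so
\[
Z_{k+1}\ge Z_k-n^{nk+1}\delta(M_k).
\]
Choose $M_k=O(k)$ such that
\begin{equation}\label{eq:evade}
n^{nk+1}\delta(M_k)\le2^{-k-2}.
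\end{equation}
Then $Z_k\ge3/4$ for all $k$.
\end{proof}

\section{Robust Asynchronous Push-Sum}\label{sec:main}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
There are positive constants $c,C,\gamma$, depending only on $\mathcal G$ and $\mathcal F$, with the following properties.
\begin{enumerate}
\item[(a)] Suppose some cut is swappable. The algorithm converges under every admissible schedule with $b_k\le c\ln k$ for all large $k$. For some $\mathbf x^0$ and some admissible schedule with $b_k\le C\ln(k+1)$, it does not converge and $V^t\not\to0$.
\item[(b)] Suppose no cut is swappable. Every admissible schedule, whatever its block lengths, satisfies
\begin{equation}\label{eq:V}
V^{\mu_k}\le Ce^{-\gamma k}V^0.
\end{equation}
The algorithm converges under every admissible schedule with $b_k\le ck$ for all large $k$. For some $\mathbf x^0$ and some admissible schedule with $b_k\le Ck$, it does not converge.
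\end{enumerate}
\end{theorem}

The convergence claim in (a) is \cite[Theorem 1]{OPS} and is included for comparison. To pass from masses to estimates, we use the following consequence of the argument in \cite[Lemma 7]{OPS}.

\begin{lemma}\label{lem:y}
For every schedule, every node $i$ and $\mu_k\le t\le\mu_{k+1}$,
\begin{align}
V^{\mu_{k+n}}&\le\bigl(1-n^{-(\mu_{k+n}-\mu_k)}\bigr)V^{\mu_k},\label{eq:doeblin}\\
|z_i^t-\bar x|&\le n^{\mu_{k+1}-\mu_{k-n}}\,V^{\mu_k}.\label{eq:z}
\end{align}
\end{lemma}

\begin{proof}
Any token can reach a node in one block, travel to $i$ in $n-1$ more, and remain at $i$. So over any period of $T$ iterations that begins with $n$ whole blocks, it ends at $i$ with probability at least $n^{-T}$. A column stochastic matrix with a row bounded below by $n^{-T}$ contracts the $\ell_1$ norm of zero-sum vectors by $1-n^{-T}$. This gives \eqref{eq:doeblin}.

The same bound gives $y_i^t\ge n^{-(t-\mu_{k-n})}$ for $k\ge n$. For $k<n$, this holds because the token starting at $i$ can stay there. Since $z_i^t-\bar x=\psi_i^t/y_i^t$, we obtain \eqref{eq:z}.
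\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The negative claims are Propositions \ref{pro:swap} and \ref{pro:evade}. In (a), take $c=1/(2n\ln n)$. The factor in \eqref{eq:doeblin} is eventually at most $1-(k+n)^{-1/2}$, so $V^{\mu_k}\le e^{-\Omega(\sqrt k)}V^0$. The factor in \eqref{eq:z} grows only polynomially, and convergence follows.

In (b), Proposition \ref{pro:contract} gives $\osc\xi^{\mu_k}\le(1-1/R)^{\lfloor k/R\rfloor}\osc\xi^0$. By \eqref{eq:pot} and the equivalence of $\osc\xi$ with $\|\mathbf D\xi\|_1$, this yields \eqref{eq:V}. If $b_k\le ck$ for all large $k$, the right side of \eqref{eq:z} is eventually at most
\[
C\exp\bigl(c(n+1)(k+1)\ln n-\gamma k\bigr)V^0,
\]
which tends to zero for $c<\gamma/((n+1)\ln n)$.
\end{proof}

The same condition governs bounded intervals. Let $T(B)$ be the least $k$ such that $|z_i^t-\bar x|<1/4$ for all $i$, all $t\ge\mu_k$, all $\mathbf x^0\in[0,1]^n$ and all admissible schedules with blocks of length at most $B$.

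\begin{corollary}
For fixed $\mathcal G$ and $\mathcal F$, as $B\to\infty$, we have $T(B)=e^{\Theta(B)}$ if some cut is swappable, and $T(B)=\Theta(B)$ otherwise.
\end{corollary}

\begin{proof}
The factor in \eqref{eq:z} is at most $n^{(n+1)B}$, so \eqref{eq:doeblin} and \eqref{eq:V} give the respective upper bounds. For the lower bounds, use the schedules of Section \ref{sec:div} with $M_k=\lfloor B/(2m)\rfloor-1$ for all $k$. Their blocks have length at most $B$. Condition \eqref{eq:swap} holds for the first $e^{\Omega(B)}$ blocks, and \eqref{eq:evade} holds for the first $\Omega(B)$ phases.
\end{proof}

We now return to simultaneous wake-ups. Define the \emph{swap number}
\[
s(\mathcal G)=\min_{\emptyset\ne S\subsetneq\mathcal N}\ \max\bigl\{|K|:K\text{ is the node set of a strongly connected component of }\mathcal G_S\bigr\}.
\]

\begin{corollary}
If at most $q\ge1$ nodes wake up in each iteration, the conclusions of Theorem \ref{thm:main}(a) hold when $q\ge s(\mathcal G)$, and those of Theorem \ref{thm:main}(b) hold when $q<s(\mathcal G)$.
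\end{corollary}

\begin{proof}
Let $\mathcal F$ consist of the sets of links with at most $q$ distinct tails. A swappable cut exists exactly when $q\ge s(\mathcal G)$. Schedules with at most $q$ awake nodes are admissible, and those of Section \ref{sec:div} wake at most $q$ nodes at a time.
\end{proof}

Some special cases follow directly from the definition.
\begin{itemize}
\item Always $s(\mathcal G)\le n$. In the fully asynchronous model, the logarithmic order is thus optimal on every graph.
\item If some node $v$ has no two-way link, the cut $S=\{v\}$ has an acyclic crossing graph. Then $s(\mathcal G)=1$, and no restriction on simultaneous transmissions improves the order.
\item If $\mathcal G$ is bidirectional, then $s(\mathcal G)\ge2$, so the protocol of \cite{BCS} tolerates linear growth. If moreover every edge lies in at least $r$ triangles, then $s(\mathcal G)\ge r+2$, because the ends of a crossing edge and their common neighbors lie in one component. In particular, the complete graph has swap number $n$.
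\item A bidirectional graph has swap number $2$ exactly when the edges of some cut form a matching. Recognizing such graphs is NP-complete \cite{chvatal}. Hence so is deciding whether the critical growth of a bidirectional graph is logarithmic for $q=2$.
\end{itemize}

\section{Bidirectional Graphs}\label{sec:bi}

The compactness argument gives no value for $\gamma$. Here we obtain one for bidirectional graphs, under an assumption that covers both half-duplex links and the protocol of \cite{BCS}.

\begin{theorem}\label{thm:bi}
Suppose $\mathcal G$ is bidirectional and two opposite links never succeed in the same iteration. Then, whatever the block lengths,
\[
V^{\mu_k}\le2e^{-k/(50n^5)}V^0.
\]
The algorithm converges if $b_k\le k/(100n^6\ln n)$ for all large $k$. If $b_k\le B$ for all $k$ and $\mathbf x^0\in[0,1]^n$, all estimates remain within $\varepsilon\in(0,1)$ of $\bar x$ after $O(n^6B\ln n+n^5\ln(1/\varepsilon))$ blocks.
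\end{theorem}

We use the potential introduced by Coppersmith, Tetali and Winkler \cite{CTW} for two random walks moved by an adversary. Let $h(a,b)$ be the expected hitting time from $a$ to $b$ of simple random walk on a connected undirected graph with $n$ nodes. Then $h(a,b)\le n^3$ \cite{AKLLR}, and by \cite{CTW},
\[
h(a,b)+h(b,r)+h(r,a)=h(a,r)+h(r,b)+h(b,a).
\]
For a fixed node $r$, the function $\Phi(a,b)=h(a,b)+h(b,r)-h(r,b)$ is therefore symmetric, with values in $[-n^3,2n^3]$. If $a\ne b$, a random walk step in the first argument decreases its expectation by exactly $1$. By symmetry, so does a step in the second.

\begin{proof}[Proof of Theorem \ref{thm:bi}]
Start two independent tokens at arbitrary vertices at the beginning of a block. We show that they \emph{meet}, that is, occupy the same vertex at the same time, within $25n^3$ blocks with probability at least $1/(2n^2)$.

The \emph{position} of a token is its node, or the head of its buffer. In each splitting half-step, reveal the first token's choice before the second's. A position changes only when the token leaves a node. We call this a \emph{step}, and it leads to a uniformly random neighbor. Let \emph{contact} be the first moment at which the two positions agree. Up to contact, $\Phi$ of the positions plus the total number of steps is a martingale. So the expected number of steps up to contact is at most $3n^3$.

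In any two consecutive blocks, a given token takes a step with conditional probability at least $1/2$. If $p$ is the probability of no contact in the first $12n^3$ pairs of blocks, it follows that $12n^3\cdot p/2\le3n^3$. Thus contact occurs within $24n^3$ blocks with probability at least $1/2$.

Suppose contact occurs at $j$. Each token makes its next choice at $j$, in an iteration determined by the schedule. If this is the same iteration for both, they meet at $j$. Otherwise, at the end of the splitting half-step in which the earlier token chooses, the other is in some buffer $(l,j)$. With probability at least $1/n$, the earlier token enters the opposite buffer $(j,l)$.

By assumption, one of these two links now succeeds strictly before the other. By symmetry, say $(j,l)$ does. Then one token is at $l$, and the other cannot leave $(l,j)$ until $l$ next wakes up. When it does, the token at $l$ enters $(l,j)$ with probability at least $1/n$, and the tokens meet. All this takes at most four blocks after the one containing the contact. Since $24n^3+4\le25n^3$, the claim follows.

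Letting the tokens move together once they meet, we see that any two columns of the transition matrix over $25n^3$ blocks are within total variation distance $1-1/(2n^2)$. This matrix therefore contracts the $\ell_1$ norm of zero-sum vectors by that factor, and
\[
V^{\mu_k}\le\Bigl(1-\frac1{2n^2}\Bigr)^{\lfloor k/(25n^3)\rfloor}V^0\le2e^{-k/(50n^5)}V^0.
\]
The remaining statements follow from \eqref{eq:z}, using $n+1<2n$ for the first and $V^0\le n$ for the second.
\end{proof}

\section{Conclusion}\label{sec:concl}

We determined the order of growth of the intercommunication intervals that robust asynchronous push-sum tolerates, for every graph and every restriction on simultaneous transmissions. It is logarithmic if some cut is swappable and linear otherwise. The absence of such a cut is also necessary and sufficient for the mass-weighted error to vanish under all admissible schedules, with no growth condition.

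The leading constants remain open, as does an explicit value of $\gamma$ for general directed graphs. Our model, like that of \cite{OPS}, has losses but no transmission delays. With delays, messages sent at different times can cross in flight, so the restriction would have to concern overlapping transmissions.

\end{document}
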